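# A Short Convergence Analysis of Accelerated Gradient Methods via Smooth Minorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Chen and Luo for the methods derived from the Hessian-driven Nesterov accelerated gradient flow. Each proximal iteration is exactly a smooth iteration for a minorant that touches the objective at the new iterate, so the non-smooth case needs no analysis of its own. The smooth case is a sum of three elementary inequalities. This one computation covers all four methods, for convex and strongly convex objectives alike, including the factor $\sqrt2$ and the gradient estimates. We also correct two constants in the original statements.

## 1. Introduction

This paper concerns accelerated methods for the composite problem
$$
\min_{x\in V} f(x):=h(x)+g(x). \tag{1}
$$
Here $V$ is a real Hilbert space, identified with its dual. The function $h$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0\le\mu\le L$ and $L>0$, and $g$ is proper, convex and lower semicontinuous. We fix a minimizer $x^*$ of $f$.

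Chen and Luo (2019, 2021) approach (1) through the Hessian-driven Nesterov accelerated gradient (HNAG) flow
$$
x'=v-x-\beta\nabla f(x),\qquad \gamma v'=\mu(x-v)-\nabla f(x),\qquad \gamma'=\mu-\gamma,
$$
and the Lyapunov function
$$
\mathcal L(x,v,\gamma)=f(x)-f(x^*)+\frac\gamma2\|v-x^*\|^2. \tag{2}
$$
The main result of Chen and Luo (2021), stated there as Theorems 8.1–8.4, treats four discretizations of this flow. In each of them a step of size $\alpha_k$ contracts (2), or a variant of it, by the factor $1/(1+\alpha_k)$. This yields the rate
$$
\min\Big\{(1+ck)^{-2},\ \big(1+\sqrt{A\mu/L}\big)^{-k}\Big\} \tag{3}
$$
for all $\mu\ge0$, with explicit constants $c$ and $A$.

Their proof verifies a strong Lyapunov condition for the flow, splits the increment of $\mathcal L$ into three parts, compares each part with an implicit Euler step, and absorbs the errors. The condition is needed in three versions, for gradients, subgradients and gradient mappings, and the comparison is redone for each version.

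We prove all four theorems without the flow, in three steps.

- For a smooth function, add three inequalities. This bounds the outcome of one step by a quadratic form in two gradients, and the four methods are four choices of its coefficients.
- For a composite function, replace $g$ by the affine minorant supplied by the proximal step. The step does not change, and the inequality to be proved only becomes stronger.
- Obtain (3) by showing that $\prod_{i<k}\sqrt{1+\alpha_i}$ gains at least $c$ in every step.

Let us compare this with the closest works. The first step belongs to the tradition of linear coupling and potential functions (Allen-Zhu and Orecchia, 2017; Bansal and Gupta, 2019; d'Aspremont et al., 2021), and its ingredients are classical. The use of inequality (6) below to gain a factor $\sqrt2$ goes back to Kim and Fessler (2016) and Park et al. (2023). Nearest to our Lemma 3.1 is Theorem 3.1 of Zhou et al. (2026), which combines the same two bounds on the objective with an exact expansion of the distance term. It requires $g=0$ and $\mu>0$. So does the streamlined HNAG analysis of Chen and Xu (2025, Section 2), which keeps the comparison with the implicit Euler step. Liu (2025) gives concise proofs for Nesterov's method with $g=0$, one for $\mu=0$ and another for $\mu>0$. Our third step is a variant of Nesterov (2004, Lemma 2.2.4).

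The main saving is the second step. Linearizing $g$ at a proximal point is an old device. It underlies aggregation in bundle methods (Kiwiel, 1983) and appears inside the proof of Beck and Teboulle (2009, Lemma 2.3). In acceleration proofs it usually produces a composite descent lemma, with which the Lyapunov computation is then carried out again. We apply it to the finished Lyapunov inequality, so that no composite computation remains. Bok and Altschuler (2025) give a different passage from smooth to composite methods, based on algebraic identities for optimized methods.

Section 2 recalls the bounds that we need, and Section 3 carries out the three steps. Section 4 deduces the theorems and explains why two printed constants must be changed. Section 5 contains some final comments.

## 2. Bounds on Smooth Convex Functions

For differentiable $\varphi$, write $D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$. Let $\mathcal S^1_{\mu,L}$ be the class of functions with
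$$
\frac\mu2\|y-x\|^2\le D_\varphi(y,x)\le\frac L2\|y-x\|^2\qquad\forall\,x,y\in V. \tag{4}
$$
This is the usual class of $\mu$-strongly convex functions with $L$-Lipschitz gradient (Nesterov, 2004, Section 2.1). It is invariant under the addition of affine functions. Two standard consequences will be used.

**Lemma 2.1.** *For $\varphi\in\mathcal S^1_{\mu,L}$ and $x,y\in V$,*
$$
\varphi\big(x-\tfrac1L\nabla\varphi(x)\big)\le\varphi(x)-\frac1{2L}\|\nabla\varphi(x)\|^2, \tag{5}
$$
$$
D_\varphi(y,x)\ge\frac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2. \tag{6}
$$

*Proof.* The upper bound in (4) at $y=x-\nabla\varphi(x)/L$ is (5). Applying (5) at the point $y$ to the nonnegative function $D_\varphi(\cdot,x)\in\mathcal S^1_{\mu,L}$ gives (6). ∎

## 3. Discrete Lyapunov Estimates

All the methods below commute with translations and ignore additive constants. We therefore assume that
$$
x^*=0,\qquad f(x^*)=0.
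$$
For any function $\varphi$ put
$$
\mathcal L_\varphi(x,v,\gamma)=\varphi(x)+\frac\gamma2\|v\|^2.
$$
Along an iteration write $\boldsymbol x_k=(x_k,v_k,\gamma_k)$ and $\mathcal L_k=\mathcal L_f(\boldsymbol x_k)$, in agreement with (2). The data $x_0,v_0\in V$ and $\gamma_0>0$ are arbitrary. If $g(x_0)=\infty$, the estimates involving $\mathcal L_0$ are trivial.

Given a step size $\alpha>0$, a point $p$ and a vector $d$, every method updates $(v,\gamma)$ by
$$
v^+=\frac{\gamma v-\alpha d+\alpha\mu p}{\gamma+\alpha\mu},\qquad
\gamma^+=\frac{\gamma+\alpha\mu}{1+\alpha}. \tag{7}
$$

### 3.1 One step for a smooth function

In the following lemma, the origin need not minimize $\varphi$. This freedom is what Section 3.2 uses.

**Lemma 3.1.** *Let $\varphi\in\mathcal S^1_{\mu,L}$ with $\varphi(0)\le0$. Let $\alpha,\gamma>0$ and $b\ge0$, and suppose that $x,v,p\in V$ satisfy*
$$
p-x=\alpha(v-p)-\frac bL\,e,\qquad e=\nabla\varphi(x). \tag{8}
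$$
*Define $(v^+,\gamma^+)$ by (7) with $d=\nabla\varphi(p)$, and set $a=L\alpha^2/\gamma$. Then*
$$
(1+\alpha)\mathcal L_\varphi(p,v^+,\gamma^+)-\mathcal L_\varphi(x,v,\gamma)\le\frac{Q_{a,b}}{2L},
\qquad Q_{a,b}:=a\|d\|^2-2b\langle d,e\rangle-\|d-e\|^2. \tag{9}
$$

*Proof.* The point $v^+$ is the mean of $v-\alpha d/\gamma$ and $p$ with weights $\gamma$ and $\alpha\mu$, whose sum is $(1+\alpha)\gamma^+$. Convexity of $\|\cdot\|^2$, the lower bound (4) for $D_\varphi(0,p)$, and the bound (6) for $D_\varphi(x,p)$ give, in this order,
$$
\frac{(1+\alpha)\gamma^+}{2}\|v^+\|^2-\frac\gamma2\|v\|^2\le-\alpha\langle d,v\rangle+\frac{\alpha\mu}2\|p\|^2+\frac a{2L}\|d\|^2, \tag{10a}
$$
$$
\alpha\varphi(p)\le\alpha\langle d,p\rangle-\frac{\alpha\mu}2\|p\|^2, \tag{10b}
$$
$$
\varphi(p)-\varphi(x)\le\langle d,p-x\rangle-\frac1{2L}\|d-e\|^2. \tag{10c}
$$
Add them. By (8), the three inner products sum to $-\frac bL\langle d,e\rangle$. ∎

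The four methods correspond to the four cases
$$
\begin{aligned}
Q_{2+\alpha,\,1}&=(1+\alpha)\|d\|^2-\|e\|^2, &\qquad Q_{1,\,1}&=-\|e\|^2,\\
Q_{1/4,\,1/2}&=-\tfrac12\|d\|^2-\|e-\tfrac12d\|^2, & Q_{1+\alpha,\,0}&\le(1+\alpha)\|d\|^2.
\end{aligned} \tag{11}
$$

### 3.2 Reduction of the non-smooth case

A proximal step produces a point $x_{k+1}$ together with a subgradient $q_{k+1}\in\partial g(x_{k+1})$. Define the *smooth minorant*
$$
\varphi_k(x):=h(x)+g(x_{k+1})+\langle q_{k+1},x-x_{k+1}\rangle. \tag{12}
$$
Then $\varphi_k\in\mathcal S^1_{\mu,L}$ and $\nabla\varphi_k=\nabla h+q_{k+1}$. By the definition of a subgradient, $\varphi_k\le f$, with equality at $x_{k+1}$. Hence $\varphi_k(0)\le0$, as Lemma 3.1 requires, and
$$
(1+\alpha_k)\mathcal L_{k+1}-\mathcal L_k\le(1+\alpha_k)\mathcal L_{\varphi_k}(\boldsymbol x_{k+1})-\mathcal L_{\varphi_k}(\boldsymbol x_k). \tag{13}
$$
It is therefore enough to analyze step $k$ for the smooth function $\varphi_k$.

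### 3.3 Decay rate of the contraction factors

Let $\rho_k=\prod_{i=0}^{k-1}(1+\alpha_i)^{-1}$, with $\rho_0=1$.

**Lemma 3.2.** *Let $\gamma_0=rL\ge\mu$ with $r>0$. Suppose that $\gamma_k$ is updated by (7), and that $\alpha_k>0$ solves $L\alpha_k^2=\gamma_k(A+B\alpha_k)$, where $A>0$. Then $\rho_k$ is bounded by (3), with*
$$
c=\tfrac12\sqrt{Ar}\quad\text{if } B\ge A/2,\qquad\qquad c=\sqrt{1+\alpha_0}-1\quad\text{if } B=0.
$$

*Proof.* By (7), $\mu\le\gamma_k\le\gamma_0$. Thus $\alpha_k\ge\sqrt{A\mu/L}$, which gives the linear rate.

Put $\theta_k=\sqrt{\gamma_k/\gamma_0}$. Since $\gamma_{k+1}\ge\gamma_k/(1+\alpha_k)$, we have $\sqrt{\rho_k}\le\theta_k\le1$. If $B\ge A/2$, the quadratic formula gives $\alpha_k\ge\sqrt{Ar}\,\theta_k+\frac12Br\theta_k^2$. If $B=0$, then $\alpha_k=\alpha_0\theta_k=(2c+c^2)\theta_k$. In both cases $1+\alpha_k\ge(1+c\theta_k)^2$, so
$$
\rho_{k+1}^{-1/2}\ge\rho_k^{-1/2}(1+c\theta_k)\ge\rho_k^{-1/2}+c.
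$$
Summation gives $\rho_k^{-1/2}\ge1+ck$. ∎

## 4. Accelerated Methods from the HNAG Flow

In this section, the prefix CL refers to the numbering in Chen and Luo (2021).

### 4.1 Nesterov accelerated gradient method

Let $g=0$. CL Algorithm 3 reads
$$
L\alpha_k^2=\gamma_k(2+\alpha_k),\qquad y_k=x_k-\frac1L\nabla f(x_k),\qquad x_{k+1}=\frac{y_k+\alpha_kv_k}{1+\alpha_k}, \tag{14}
$$
followed by (7) with $p=x_{k+1}$ and $d=\nabla f(x_{k+1})$.

**Theorem 4.1** (CL Lemma 8.1 and Theorem 8.1). *For (14), the quantity $\mathcal E_k=\mathcal L_k-\frac1{2L}\|\nabla f(x_k)\|^2$ satisfies $(1+\alpha_k)\mathcal E_{k+1}\le\mathcal E_k$, and*
$$
f(y_k)-f(x^*)+\frac{\gamma_k}2\|v_k-x^*\|^2\le\rho_k\mathcal L_0.
$$
*If $\gamma_0=rL\ge\mu$, then*
$$
\rho_k\le\min\bigg\{\Big(\frac{\sqrt2}{\sqrt2+\sqrt r\,k}\Big)^2,\ \Big(1+\sqrt{\frac{2\mu}L}\Big)^{-k}\bigg\}.
$$

*Proof.* Lemma 3.1 applies with $\varphi=f$ and $(a,b)=(2+\alpha_k,1)$. By (11), its conclusion is $(1+\alpha_k)\mathcal E_{k+1}\le\mathcal E_k$. Then (5) gives $\mathcal L_f(y_k,v_k,\gamma_k)\le\mathcal E_k\le\rho_k\mathcal E_0\le\rho_k\mathcal L_0$. The rate is Lemma 3.2 with $(A,B)=(2,1)$. ∎

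### 4.2 Two accelerated proximal gradient methods

For general $g$ and constants $a,b>0$, consider the splitting scheme
$$
L\alpha_k^2=a\gamma_k,\qquad x_{k+1}-x_k=\alpha_k(v_k-x_{k+1})-\frac bL\big(\nabla h(x_k)+q_{k+1}\big),\qquad q_{k+1}\in\partial g(x_{k+1}), \tag{15}
$$
followed by (7) with $p=x_{k+1}$ and $d=d_{k+1}:=\nabla h(x_{k+1})+q_{k+1}$. In explicit form,
$$
x_{k+1}=\operatorname{prox}_{s_kg}\Big(\frac{x_k+\alpha_kv_k-\frac bL\nabla h(x_k)}{1+\alpha_k}\Big),\qquad s_k=\frac b{L(1+\alpha_k)}.
$$
The damping parameter of Chen and Luo is $\beta_k=b/(L\alpha_k)$. The choice $(a,b)=(1,1)$ is CL Algorithm 4, and $(a,b)=(\frac14,\frac12)$ is the method of CL Theorem 8.3.

**Theorem 4.2** (CL Theorems 8.2 and 8.3; see Section 4.4). *For (15), set*
$$
R_k=\begin{cases}\dfrac1{2L}\|\nabla h(x_k)+q_{k+1}\|^2&\text{if }(a,b)=(1,1),\\[2mm]
\dfrac1{4L}\|d_{k+1}\|^2&\text{if }(a,b)=(\frac14,\frac12).\end{cases}
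$$
*In both cases,*
$$
(1+\alpha_k)\mathcal L_{k+1}\le\mathcal L_k-R_k,\qquad\qquad \mathcal L_k+\sum_{i=0}^{k-1}\frac{\rho_k}{\rho_i}R_i\le\rho_k\mathcal L_0. \tag{16}
$$
*If $\gamma_0=rL\ge\mu$, then*
$$
\rho_k\le\min\bigg\{(1+ck)^{-2},\ \Big(1+\sqrt{\frac{a\mu}L}\Big)^{-k}\bigg\},\qquad c=\sqrt{1+\sqrt{ar}}-1. \tag{17}
$$
*These conclusions also hold if we assume only that $h\in\mathcal S^1_{0,L}$ and that the sum $f$ is $\mu$-strongly convex.*

*Proof.* The update (15) is exactly (8) for the minorant $\varphi_k$, and $d_{k+1}=\nabla\varphi_k(x_{k+1})$. Hence (13), (9) and (11) give the first inequality in (16). Dividing it by $\rho_k$ and summing gives the second. The rate is Lemma 3.2 with $(A,B)=(a,0)$.

For the last assertion, note that strong convexity entered only through (10b). Since $\varphi_k(x_{k+1})=f(x_{k+1})$ and $d_{k+1}\in\partial f(x_{k+1})$, that inequality also follows from the $\mu$-strong convexity of $f$. ∎

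### 4.3 A method based on the gradient mapping

CL Algorithm 5 reads
$$
L\alpha_k^2=\gamma_k(1+\alpha_k),\qquad y_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad x_{k+1}=\operatorname{prox}_{g/L}\big(y_k-\tfrac1L\nabla h(y_k)\big), \tag{18}
$$
followed by (7) with $p=y_k$ and $d=L(y_k-x_{k+1})$.

**Theorem 4.3** (CL Theorem 8.4). *For (18) we have $(1+\alpha_k)\mathcal L_{k+1}\le\mathcal L_k$. If $\gamma_0=rL\ge\mu$, then*
$$
\mathcal L_k\le\mathcal L_0\,\min\bigg\{\Big(\frac2{2+\sqrt r\,k}\Big)^2,\ \Big(1+\sqrt{\frac\mu L}\Big)^{-k}\bigg\}.
$$

*Proof.* The proximal step supplies $q_{k+1}=d-\nabla h(y_k)\in\partial g(x_{k+1})$. Thus $d=\nabla\varphi_k(y_k)$, and $x_{k+1}=y_k-d/L$ is a gradient step for $\varphi_k$. By (5), and then Lemma 3.1 with $(a,b)=(1+\alpha_k,0)$,
$$
\mathcal L_{\varphi_k}(\boldsymbol x_{k+1})\le\mathcal L_{\varphi_k}(y_k,v_{k+1},\gamma_{k+1})-\frac{\|d\|^2}{2L}\le\frac{\mathcal L_{\varphi_k}(\boldsymbol x_k)}{1+\alpha_k}.
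$$
Now (13) gives the contraction. The rate is Lemma 3.2 with $(A,B)=(1,1)$. ∎

The contraction needs only $L\alpha_k^2\le\gamma_k(1+\alpha_k)$. With $g=0$ and $\gamma_0=\mu>0$, it is therefore CL Theorem 6.1 on the momentum method. With $g=0$ and $\mu=0$, Theorem 4.3 gives CL Theorem 7.1 on the vanishing damping scheme, without the prefactor in its rate. There the product $\alpha_k\sqrt{\gamma_k}$ plays the role of our $\alpha_k$.

### 4.4 Comparison with the printed constants

Theorems 4.1 and 4.3 have exactly the original constants. Theorem 4.2 differs from the printed statements in two places, and in both the printed version is false in general.

First, CL Theorem 8.2 is stated without the factor $1/(2L)$ in $R_k$, although its proof contains this factor. Multiplying $h,g,\mu,L,\gamma_0$ by $\lambda>0$ leaves $x_k,v_k,\alpha_k$ unchanged. It multiplies $\mathcal L_k$ by $\lambda$ and $\|\nabla h(x_k)+q_{k+1}\|^2$ by $\lambda^2$. Letting $\lambda\to\infty$ shows that the factor cannot be omitted.

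Second, write $\alpha_0=\sqrt{ar}$. The sublinear bounds in CL Theorems 8.2 and 8.3 are $(1+\tilde ck)^{-2}$, while (17) has $(1+ck)^{-2}$, where
$$
\tilde c=\frac{\alpha_0}{1+\sqrt{1+\alpha_0^2}},\qquad\qquad c=\frac{\alpha_0}{1+\sqrt{1+\alpha_0}}.
$$
If $\alpha_0\ge1$, then $c\ge\tilde c$, so (17) implies the printed bound. If $\alpha_0<1$, then $c<\tilde c$ and the printed bound fails. Indeed, for $h=g=0$, $\mu=0$ and $v_0\ne x^*$, we have $v_1=v_0$ and
$$
\frac{\mathcal L_1}{\mathcal L_0}=\rho_1=\frac1{1+\alpha_0}=(1+c)^{-2}.
$$
By continuity, the failure persists for $h=\frac\varepsilon2\|\cdot\|^2$ with small $\varepsilon>0$, whose minimizer is unique. The same example shows that, for every $r$, our $c$ is the largest constant for which a bound of this form holds for all $k$. The discrepancy comes from the proof of CL Lemma 3.4, where the estimate $\alpha_k\le\sqrt r$ is applied as $\alpha_k\le r$.

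## 5. Concluding Remarks

All the accelerated convergence theorems of Chen and Luo (2021) follow from the three inequalities (10), the minorant (12) and one scalar recursion. Neither a strong Lyapunov condition nor a descent lemma for the gradient mapping is required.

The argument also shows which smooth estimates pass to composite problems at no cost: those that concern a single step and do not require the comparison point to be a minimizer. The factor $\sqrt2$ in Theorem 4.1 uses more, since the vector $d$ of one step must be the vector $e$ of the next. For the splitting scheme (15) these two vectors differ by $q_{k+2}-q_{k+1}$, because the minorant changes between steps. This is why the argument gives the larger step size only in the smooth case.
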